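# High Breakdown Principal Components in Growing Dimension: the Phase Transition of the First Projection-Pursuit Direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Ruiz-Gazen (2005) computed efficiencies, in fixed dimension, for principal components obtained by maximizing a robust scale. We determine the exact limiting accuracy of the first such component when the dimension $p$ tends to infinity and $p/n\to0$. The data follow a normal scale mixture whose scatter matrix has one eigenvalue $1+\theta$ and all others equal to one, with $n\theta^2/p\to t$. The scale is Hadamard differentiable, with an influence function of bounded variation. The limit is given by a variational problem from spin glass theory and is unaffected by $o(\sqrt{np})$ arbitrary outliers. At the normal model we solve this problem explicitly for the Q scale. At that model we also prove that the estimators based on Q, on a 50% breakdown M-scale and on the MAD correlate with the true direction exactly when $t>1$. This is the threshold of classical principal components, although their efficiencies are 67%, 29% and 0%. For the MAD, normal data and fixed $\theta$, we find the exact constant in the error rate $(p/n)^{1/3}$.

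**Key words:** Cube root asymptotics, Influence function, Phase transition, Principal Components Analysis, Projection-Pursuit, Robustness.

**AMS subject classifications:** 62F35, 62H25, 82B44

## 1 Introduction

The Projection-Pursuit (PP) approach of Li and Chen (1985) makes Principal Components Analysis (PCA) robust by measuring spread with a high breakdown scale $S$. For observations $x_1,\dots,x_n\in\mathbb R^p$, the first eigenvector and eigenvalue are estimated by
$$\hat v=\mathop{\rm argmax}_{\|a\|=1}S(a^\top x_1,\dots,a^\top x_n),\qquad \hat\lambda=S^2(\hat v^\top x_1,\dots,\hat v^\top x_n).\tag{1.1}$$
For fixed $p$ these estimators are well understood. Cui, He and Ng (2003) treated asymptotic normality. Croux and Ruiz-Gazen (2005) showed that the Gaussian efficiency of $\hat v$ is $1/E[f'(Z)^2]$, where $f$ is the influence function of $S$ and $Z$ is standard normal. This gives 67% for the Q scale, while the Median Absolute Deviation (MAD) is assigned efficiency zero.

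The method is mostly used when $p$ is large, and then a more basic question comes before efficiency. Classical PCA has a phase transition: below a critical sample size, its first eigenvector is asymptotically orthogonal to the true one. The critical size and the limiting angle above it are known exactly (Baik, Ben Arous and Péché 2005; Paul 2007; for $p/n\to0$, Donoho and Feldman 2022). How many more observations does a high breakdown estimator need before it finds anything?

To our knowledge no exact answer is available for (1.1). Random matrix methods cover M-estimators of scatter (Couillet 2015), whose breakdown point vanishes as $p$ grows. High-dimensional results under contamination, such as those of Chen, Gao and Ren (2018), give rates up to constants. Extreme projections of isotropic normal noise were studied by Bickel, Kur and Nadler (2018), and with spin glass methods by Montanari and Zhou (2024) and Huang, Sellke and Sun (2026). The last two papers ask which projections algorithms can reach when $p$ and $n$ are proportional.

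We answer the question for a single spike when $p\to\infty$ and $p/n\to0$. At the normal model, the answer for Q, for an M-scale and even for the MAD is that, to first order, *no* additional observations are needed. Robustness is paid for above the threshold, where the squared cosine starts to grow with exponent $3/2$ instead of $1$.

The proofs rest on the ground state formula for spherical spin glasses (Chen and Sen 2017; Jagannath and Tobasco 2017). We reach it by a Lindeberg argument of the kind used by Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014). Dembo, Montanari and Sen (2017) made a similar passage for graph cuts. Maximizing separately at each angle to the signal follows the treatment of tensor PCA by Jagannath, Lopatto and Miolane (2020).

Section 2 introduces the model and a limiting functional. Section 3 gives the limiting angle, and Section 4 evaluates it for the three scales. Section 5 treats the MAD at a fixed spike, and Section 6 concludes. Proofs are in the Appendix.

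## 2 The Model and the Limiting Functional

Let
$$x_i=\mu+R_i\Sigma^{1/2}z_i,\qquad \Sigma=I_p+\theta vv^\top,\qquad \|v\|=1,\quad\theta\ge0.\tag{2.1}$$
The $z_i$ are $N(0,I_p)$, the $R_i$ are copies of a positive variable $R$, and all are independent. The law of $R$ does not depend on $n$ or $p$ and need not have moments. The normal model is $R=1$. Write $F_0$ for the law of $RZ$.

The scale functional satisfies $S(cY+b)=|c|S(Y)$ and $S(F_0)=1$. In (1.1) it is applied to the empirical distribution. If the maximum is not attained, any maximizer up to $1/n$ may be used. We assume Hadamard differentiability:

**(D)** There is an even function $f$ of bounded variation, with $\int f\,dF_0=0$, such that
$$\frac{S(F_k)-1}{\varepsilon_k}\to-\int h\,df$$
whenever the $F_k$ are distribution functions, $\varepsilon_k\downarrow0$, and $(F_k-F_0)/\varepsilon_k$ converges uniformly to a continuous $h$.

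Here $f$ is the influence function, and it may have jumps. Let $Z,Z_q$ be standard normal with correlation $q$, independent of $R$, and define
$$\xi(q)=E[f(RZ)f(RZ_q)].\tag{2.2}$$
By the Hermite expansion, $\xi$ is an even power series with nonnegative coefficients. Moreover
$$t_0:=\xi''(0)=E[m(R)^2],\qquad m(r)=E[f(rZ)(Z^2-1)].$$
Applying (D) to the laws of $(1+\varepsilon)RZ$ gives $E[m(R)]=1$. Hence $t_0\ge1$, with equality at the normal model for every scale. At that model $\xi'(1)=E[f'(Z)^2]$ for smooth $f$, so the fixed-dimensional efficiency is $1/\xi'(1)$.

Let $\mathcal C$ be the class of positive, nonincreasing, concave functions on $[0,1)$. For $0\le u<1$ put
$$P_u(\psi)=\xi'(u)\psi(u)+\int_u^1\Big(\xi''\psi+\frac1\psi\Big),\qquad \mathcal E(u)=\frac12\inf_{\psi\in\mathcal C}P_u(\psi),\tag{2.3}$$
and set $\mathcal E(1)=0$.

**Lemma 1.** *Under (D), the infimum in (2.3) is finite and attained, and $\mathcal E$ is continuous and strictly concave on $[0,1]$.*

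We may therefore define, for $t\ge0$,
$$U(t)=\mathop{\rm argmax}_{0\le u\le1}\{\sqrt t\,u+2\mathcal E(u)\},\qquad \Lambda(t)=\max_{0\le u\le1}\{\sqrt t\,u+2\mathcal E(u)\}.\tag{2.4}$$
The function $U$ is continuous and nondecreasing.

## 3 The Limiting Angle

**Theorem 1.** *Assume (2.1) and (D). Let $p\to\infty$, $p/n\to0$ and $n\theta^2/p\to t\in[0,\infty)$. Allow $o(\sqrt{np})$ observations to be replaced by arbitrary points, which may depend on the sample. Then, in probability,*
$$(\hat v^\top v)^2\to U(t),\qquad \sqrt{n/p}\,(\hat\lambda-1)\to\Lambda(t).$$

No further relation between $n$ and $p$ is required. The order of the number of outliers cannot be raised. Indeed, $N(0,\Sigma)$ and $N(0,I_p)$ are within total variation distance $\theta$, so about $n\theta\approx\sqrt{tnp}$ replacements can remove the spike altogether.

The variational problem can often be solved in terms of the elementary function
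$$\ell(t)=\sup_{0\le q<1}\Big\{q-\frac{\xi'(q)}{t}\Big\}.\tag{3.1}$$
Note that $\ell(t)>0$ if and only if $t>t_0$.

**Theorem 2.** *Assume (D) and let $t>0$.*

*(a) We have $1-\xi'(1)/t\le U(t)\le\ell(t)$. Moreover $U(t)=0$ if $t\le t_0$ or if $t\le(\xi(1)-\xi(0))^2/\xi'(1)$.*

*(b) If $t\ge\xi''(1)$, then $U(t)=\ell(t)=1-\xi'(1)/t$.*

*(c) If $(\xi'')^{-1/2}$ is concave on $[0,1)$, then $U(t)=\ell(t)$ for all $t$, and*
$$\Lambda(t)=\int_0^1\frac{\xi''+T}{\sqrt T},\qquad T=\max(\xi'',t).$$

*(d) If*
$$\xi'(q)^2<t_0\,q^2\xi''(q)\quad\text{for }0<q<1,\tag{3.2}$$
*then $U=\ell$ on $(0,t_1]$ for some $t_1>t_0$. In particular, $U(t)>0$ if and only if $t>t_0$.*

*(e) If $\xi'(1)=\infty$ and $(\xi'')^{-1/2}$ is concave near $1$, then $U(t)=\ell(t)$ for all large $t$.*

At the normal model, the asymptotic variance of Croux and Ruiz-Gazen (2005, Corollary 1) predicts a squared sine of $(p-1)(1+\theta)\xi'(1)/(n\theta^2)$, which tends to $\xi'(1)/t$. By (a) this prediction is conservative in growing dimension, and by (b) it is exact once $t\ge\xi''(1)$. It corresponds to taking $q=1$ in (3.1), whereas weaker signals are governed by smaller $q$.

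For smooth $\xi$, parts (b) and (c) correspond to the replica symmetric and full replica symmetry breaking solutions of Chen and Sen (2017). Parts (d) and (e) make it possible to treat the MAD, for which $\xi$ is singular at $1$.

## 4 Thresholds and Efficiencies

We consider three scales with a 50% breakdown point.

* The MAD is $\mathrm{med}|Y-\mathrm{med}\,Y|/c$, with $c=\Phi^{-1}(3/4)$.
* The Q scale (Rousseeuw and Croux 1993) is the first quartile of $|Y-Y'|/(\sqrt2c)$, with $Y'$ an independent copy of $Y$ and $c=\Phi^{-1}(5/8)$.
* The M-scale solves $E\rho((Y-\mathrm{med}\,Y)/s)=1/2$, with $\rho(y)=1-e^{-3y^2/2}$.

For the first two we write $\beta=c^2$. Thus $\beta=0.45493\ldots$ for the MAD and $\beta=0.10153\ldots$ for Q.

**Corollary 1.** *At the normal model these three scales satisfy (D), and for each of them*
$$U(t)>0\iff t>1.$$
*As $t\downarrow1$, $U(t)\sim\frac23A^{-1/2}(t-1)^{3/2}$, where $A=(3-\beta)^2/2$ for the MAD, $A=(3-\beta)^2/8$ for Q, and $A=81/32$ for the M-scale.*

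*For Q and every $t>0$,*
$$U(t)=\max_{0\le q\le1}\Big\{q-\frac{4}{t\beta\sqrt{4-q^2}}\exp\Big(\frac{-\beta q^2}{4-q^2}\Big)\sinh\Big(\frac{2\beta q}{4-q^2}\Big)\Big\}.\tag{4.1}$$

*For the MAD, $1-U(t)\sim Kt^{-2/3}$ as $t\to\infty$, where*
$$K=3\Big(\frac{e^{\beta}}{32\beta^2}\Big)^{1/3}=1.859\ldots\tag{4.2}$$

Classical PCA uses the standard deviation (STD), and its limiting squared cosine is $(1-1/t)_+$. Tables 1 and 2 compare it with the robust estimators. Extrapolating the efficiencies would put the threshold at $1.49$ for Q, at $3.46$ for the M-scale and at infinity for the MAD. In fact all three thresholds equal one.

**Table 1:** The first eigenvector at the normal model.

| $S$ | Efficiency, fixed $p$ | Threshold | $U(t)$ as $t\downarrow1$ | $1-U(t)$ |
|---|---|---|---|---|
| STD | 100% | 1 | $t-1$ | $1/t$ for $t\ge1$ |
| Q | 67% | 1 | $0.65\,(t-1)^{3/2}$ | $1.49/t$ for $t\ge2.85$ |
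| M | 29% | 1 | $0.42\,(t-1)^{3/2}$ | $3.46/t$ for $t\ge16.8$ |
| MAD | 0% | 1 | $0.37\,(t-1)^{3/2}$ | $\sim1.86\,t^{-2/3}$ as $t\to\infty$ |

**Table 2:** Limiting squared cosine at the normal model.

| $t$ | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| STD | 0.20 | 0.33 | 0.50 | 0.67 | 0.80 |
| Q, from (4.1) | 0.06 | 0.14 | 0.29 | 0.50 | 0.70 |
| Q, extrapolated from fixed $p$ | 0 | 0.01 | 0.26 | 0.50 | 0.70 |

Not every high breakdown scale has threshold one. Take a smooth, even, compactly supported $k\ne0$ with $Ek(Z)=EZ^2k(Z)=0$. Multiply Q by $\exp\{B\,Ek((Y-\mathrm{med}\,Y)/Q)\}$ for a constant $B$. This keeps the breakdown point and adds $Bk$ to the influence function. By the last bound in Theorem 2(a), the threshold then tends to infinity with $B$.

The model matters as well. For the MAD at the multivariate Cauchy distribution, $1/R$ is half-normal and $m(r)$ is proportional to $r^{-1}e^{-1/(2r^2)}$. Hence $U(t)=0$ for all $t\le t_0=2\pi/3^{3/2}\approx1.21$.

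## 5 The MAD at a Fixed Spike

Criteria built from indicator functions typically converge at the cube root rate, with a limit described only as the location of the maximum of a Gaussian process (Kim and Pollard 1990). In growing dimension the normalized error of the MAD-based eigenvector becomes deterministic, and it can be computed.

**Theorem 3.** *Consider the normal model with fixed $\theta>0$, and let $S$ be the MAD. Let $p\to\infty$ and $p/n\to0$, and allow $o(n^{1/3}p^{2/3})$ arbitrary replacements. Then, in probability,*
$$\Big(\frac np\Big)^{2/3}\big\{1-(\hat v^\top v)^2\big\}\to K\,\frac{1+\theta}{\theta^{4/3}},$$
*with $K$ given by (4.2).*

## 6 Conclusion

In fixed dimension, the accuracy of a PP eigenvector depends on the scale through the single number $\xi'(1)$. When $p\to\infty$ and $p/n\to0$, it depends on the whole function $\xi$. Under (3.2) the threshold is $\xi''(0)$, which at the normal model is the same for all scales. The recommendation of Q by Croux and Ruiz-Gazen (2005) remains sound: it has the classical threshold, and its efficiency of 67% is exact from $t=2.85$ on.

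The results concern the first component, a single spike and the exact maximizer in (1.1). We do not treat $p$ proportional to $n$, and we give no algorithm. The concavity verified below for Q is the condition under which Subag (2021) optimizes spherical spin glasses in polynomial time. Whether his method carries over to (1.1) is left open.

## 7 Appendix

Write $w=\xi''$, $\gamma=p/n$, $L=\log(1/\gamma)$ and $y_i=R_iz_i$. Constants $C$ do not depend on $n$ or $p$. We use the left-continuous version of $f$.

For unit vectors $b,b'$ and any real $s$, the events $\{b^\top y_1\le s\}$ and $\{b'^\top y_1\le s\}$ differ by a set of probability at most $\arccos(b^\top b')/\pi\le\|b-b'\|$. Integrating against $|df|$ and using that $f$ is bounded gives
$$E|f(b^\top y_1)-f(b'^\top y_1)|^k\le C\|b-b'\|,\qquad k=2,3.\tag{7.1}$$
Thus $\xi(1)-\xi(q)\le C\sqrt{1-q}$. Since $\xi'$ and $w$ are nonnegative and nondecreasing on $[0,1)$,
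$$\xi'(q)\le C(1-q)^{-1/2},\qquad 1\le w(q)\le C(1-q)^{-3/2}.\tag{7.2}$$

**Proof of Lemma 1:** For $\psi\in\mathcal C$, monotonicity gives
$$P_u(\psi)\le\int_0^1\Big(w\psi+\frac1\psi\Big)-\frac u{\psi(0)}.\tag{7.3}$$
Equality holds if $\psi$ is constant on $[0,u]$, which can be arranged without changing $P_u(\psi)$. So both sides have the same infimum. Minimizing over multiples of $\psi$ yields
$$\mathcal E(u)^2=\inf_{\psi\in\mathcal C,\ \psi(0)=1}\Big(\int_0^1w\psi\Big)\Big(\int_0^1\frac1\psi-u\Big).\tag{7.4}$$
The choice $\psi(q)=\min\{1,((1-q)/(1-u))^{3/4}\}$ and (7.2) give $\mathcal E(u)^2\le C\sqrt{1-u}$.

Every $\psi\in\mathcal C$ satisfies $\psi(q)\ge\psi(0)(1-q)$. Hence (7.4) is an infimum of affine functions with slopes at most $-1/2$. It follows that $\mathcal E^2$ is concave, strictly decreasing and continuous on $[0,1]$. Its square root is therefore strictly concave.

If $\psi$ is constant on $[0,u]$, then $P_u(\psi)\ge\psi(0)/2+(1-u)/\psi(0)$. By Helly's theorem, a minimizing sequence of such functions has a subsequence converging pointwise in $\mathcal C$. By Fatou's lemma the limit is a minimizer. □

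Let $\xi_k$ be the Taylor polynomial of $\xi$ of degree $k\ge2$, and let $\mathcal E_k$ be the corresponding functional. Applying the same compactness argument to minimizers for $\xi_k$ shows that $\mathcal E_k(u)\uparrow\mathcal E(u)$.

From now on $b$ ranges over unit vectors with $b^\top v\ge0$, and $u_b=(b^\top v)^2$. Put
$$H(b)=(np)^{-1/2}\sum_{i=1}^nf(b^\top y_i).$$
Let $G$ be the centred Gaussian process with the same covariance, namely $\xi(b^\top b')/p$.

**Lemma 2.** *As $p\to\infty$,* $\ E\sup_{0\le u\le1}\big|\sup_{u_b=u}G(b)-\mathcal E(u)\big|\to0.$

**Proof:** We use the following result (Chen and Sen 2017, Theorem 1; Jagannath and Tobasco 2017). Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=\zeta'(0)=0$. Let $\Gamma$ be the centred Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(\sigma^\top\sigma')/N$. For $h\ge0$, as $N\to\infty$,
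$$E\max_\sigma\{\Gamma(\sigma)+h\sigma_1\}\to\frac12\inf_{\psi\in\mathcal C}\Big\{h^2\psi(0)+\int_0^1\Big(\zeta''\psi+\frac1\psi\Big)\Big\}.\tag{7.5}$$

Write $G=G_k+G_k'$ with independent terms, where $G_k$ has covariance $\xi_k/p$. Fix $u<1$ and let $b=\sqrt u\,v+\sqrt{1-u}\,\sigma$ with $\sigma\perp v$. As a process in $\sigma$, $G_k$ has covariance $\xi_k(u+(1-u)\sigma^\top\sigma')/p$. It is thus the sum of three independent parts: a centred constant, a linear form, and a process as in (7.5).

The squared norm of the linear form tends to $h^2=(1-u)\xi_k'(u)$, and its direction is irrelevant by rotation invariance. In (7.5), rescale $[0,1)$ to $[u,1)$ and multiply $\psi$ by $1-u$. This gives $E\sup_{u_b=u}G_k\to\mathcal E_k(u)$.

By (7.1), the increments of $G_k'$ have variance at most $Cp^{-1}\min\{\|b-b'\|,\xi(1)-\xi_k(1)\}$. The sphere has $\delta$-nets of size $(3/\delta)^p$, so Dudley's inequality gives $E\sup|G_k'|\to0$ as $k\to\infty$, uniformly in $p$. Hence $E\sup_{u_b=u}G\to\mathcal E(u)$, which is also trivially true for $u=1$.

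Each of these suprema has variance at most $\xi(1)/p$. Dudley's inequality also gives
$$E\sup_{\|b-b'\|\le\delta}|G(b)-G(b')|\le C\sqrt{\delta\log(e/\delta)}.\tag{7.6}$$
Uniformity in $u$ now follows by taking a finite grid. □

We also need the local maximal inequality for Vapnik–Chervonenkis classes (Giné and Guillou 2001). Let $\mathbb P_n$ be the empirical law of the $y_i$ and $\mathbb P$ their common law. Set differences of halfspaces form a class of dimension $O(p)$. Therefore, for $0<\eta\le1$,
$$E\sup|(\mathbb P_n-\mathbb P)(A)-(\mathbb P_n-\mathbb P)(A')|\le C\Big\{\sqrt{\gamma\eta\log(e/\eta)}+\gamma\log(e/\eta)\Big\},\tag{7.7}$$
where the supremum is over halfspaces with $\mathbb P(A\triangle A')\le\eta$.

**Lemma 3.** *Let $\gamma\le1/2$, $\gamma\le\delta\le2$, and let $T$ be a nonempty subset of $\{b:\|b-v\|\le\delta\}$. For every bounded nonrandom function $d$ on $T$,*
$$\big|E\sup_T(d+H)-E\sup_T(d+G)\big|\le CL\,\delta^{1/3}\gamma^{1/6},$$
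*where $C$ does not depend on $d$, $T$ or $\delta$.*

**Proof:** Split $T$ into at most $e^{CpL}$ cells of diameter at most $\gamma$. Choose a point $b_j$ in cell $j$, and let $d_j$ be the supremum of $d$ on that cell. By (7.6) and (7.7), replacing $T$ by these points and $d$ by the $d_j$ changes each expectation by at most $CL\sqrt\gamma$. We may also subtract $H(v)$ and $G(v)$, which have mean zero.

Put $\omega=(\delta\sqrt\gamma)^{-1/3}$, so that $\omega\sqrt\gamma\le1$. The function
$$\Psi(z)=(\omega p)^{-1}\log\sum_je^{\omega p(d_j+z_j)}$$
differs from $\max_j(d_j+z_j)$ by at most $CL/\omega$.

The vector $(H(b_j)-H(v))_j$ is a sum of $n$ independent centred vectors. Replace these one at a time by Gaussian vectors with the same covariance, expanding $\Psi$ to second order around the sum $z$ of the other terms. The first and second order terms cancel in expectation.

Let $Y$ be a summand of either kind, and let $\langle\cdot\rangle$ denote averaging over $j$ with weights proportional to $e^{\omega p(d_j+z_j)}$. The third derivative of $s\mapsto\Psi(z+sY)$ is $(\omega p)^2$ times a third cumulant under the tilted weights. By Jensen's inequality, for $0\le s\le1$ its absolute value is at most
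$$8(\omega p)^2\,\langle|Y_j|^3e^{\omega p|Y_j|}\rangle\,\langle e^{\omega p|Y_j|}\rangle .$$

The weights are independent of $Y$. For an original summand we have $\omega p|Y_j|\le C$, so by (7.1) the expectation of this bound is at most $C(\omega p)^2\delta(np)^{-3/2}$. For a Gaussian summand, whose coordinates have variance at most $C\delta/(np)$, the same bound follows from Cauchy–Schwarz. The $n$ replacements thus cost at most $C\omega^2\delta\sqrt\gamma=C/\omega$. Adding the errors proves the lemma. □

**Proof of Theorem 1:** Since $a$ and $-a$ give the same value in (1.1), assume $a^\top v\ge0$. Put $b=\Sigma^{1/2}a/\|\Sigma^{1/2}a\|$, and let $F^b$ be the empirical distribution function of the $b^\top y_i$. Then
$$S^2(a^\top x_1,\dots,a^\top x_n)=\frac{(1+\theta)\,S^2(F^b)}{1+\theta(1-u_b)},\qquad 1-(a^\top v)^2=\frac{(1+\theta)(1-u_b)}{1+\theta(1-u_b)}.\tag{7.8}$$

Let $\Delta_b=(F^b-F_0)/\sqrt\gamma$, so that $H(b)=-\int\Delta_b\,df$. Apply (7.7) and Markov's inequality at all $\eta=2^{-k}\ge\gamma$. With probability at least $1-\varepsilon$,
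$$|\Delta_b(s)-\Delta_b(s')|\le C_\varepsilon\max\{|F_0(s)-F_0(s')|,\gamma\}^{1/3}\quad\text{for all }b,s,s'.$$
Consider any sequence of functions that satisfy this bound with $\gamma\to0$ and vanish at $\pm\infty$. By the Arzelà–Ascoli argument, it has a subsequence converging uniformly to a continuous function. The replaced observations change $\Delta_b$ by $o(1)$ uniformly, so they do not affect this limit.

Arguing along subsequences, (D) gives $S(F^b)=1+\sqrt\gamma\,\{H(b)+o_P(1)\}$ uniformly in $b$, with or without the replacements. Also $\sup|H|=O_P(1)$. By (7.8), uniformly in $a$,
$$\gamma^{-1/2}\{S^2(a^\top x_1,\dots,a^\top x_n)-1\}=W(b)+o_P(1),\qquad W(b)=\sqrt t\,u_b+2H(b).$$

Lemma 2 and Lemma 3 with $\delta=2$ give $E\sup W\to\Lambda(t)$. Changing one $y_i$ changes $\sup W$ by at most $C(np)^{-1/2}$, so its variance is $O(1/p)$. This proves the claim for $\hat\lambda$.

Fix $\eta>0$, and let $I(b)$ be the indicator of $|u_b-U(t)|\ge\eta$. The maximizer in (2.4) is unique. So for small $\varepsilon>0$ the same two lemmas give $E\sup(W+\varepsilon I)\to\Lambda(t)$. The nonnegative variable $\sup(W+\varepsilon I)-\sup W$ therefore tends to zero in probability. It is at least $\varepsilon I(\hat b)-o_P(1)$, where $\hat b$ corresponds to $\hat v$. Hence $u_{\hat b}\to U(t)$ in probability. Since $\theta\to0$, (7.8) completes the proof. □

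For Theorem 2 we need the optimality conditions of Chen and Sen (2017) in a form that allows singular $\xi$. Fix $u<1$ and put $k_q(s)=1-\max(q,s)$. On $[u,1)$, every $\chi\in\mathcal C$ can be written as
$$\chi=\chi(1-)+\int_{[u,1)}k_q\,\nu(dq),\qquad \nu[u,q]=-\chi'(q+).\tag{7.9}$$
Define
$$g(q)=\int_q^1\Big\{\xi'(s)-\int_u^s\chi^{-2}\Big\}ds.$$
When $g$ is finite, $g(1)=0$ and $g''=\chi^{-2}-w$.

**Lemma 4.** *A function $\chi\in\mathcal C$ with $P_u(\chi)<\infty$ minimizes $P_u$ if and only if*

*(i) $g\ge0$ on $[u,1)$;*

*(ii) $g=0$ $\nu$-almost everywhere;*

*(iii) $g'(1-)=0$ if $\chi(1-)>0$.*

*In that case $\tau=\chi(u)^{-2}$ satisfies $U(\tau)=u$ and $\Lambda(\tau)=\sqrt\tau\,u+P_u(\chi)$.*

**Proof:** For $\psi\in\mathcal C$ with $\int w\psi<\infty$, let
$$D(\psi)=\xi'(u)\psi(u)+\int_u^1(w-\chi^{-2})\psi.$$
Then $D(k_q)=g(q)$, and $D(1)=-g'(1-)$ if $\xi'(1)<\infty$. Note that $\psi(1-)>0$ forces $\xi'(1)<\infty$.

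Suppose $\chi$ is a minimizer. Perturbing it to $\chi+\varepsilon\psi$ gives $D(\psi)\ge0$ by monotone convergence, and rescaling it gives $D(\chi)=0$. By (7.9), these two facts imply (i)–(iii).

Conversely, (i) gives $D(k_q)\ge0$, and it gives $D(1)\ge0$ when $\xi'(1)<\infty$. Hence $D(\psi)\ge0$ for all admissible $\psi$. Conditions (ii) and (iii) give $D(\chi)=0$. By convexity, $P_u(\psi)\ge P_u(\chi)+D(\psi)-D(\chi)\ge P_u(\chi)$.

Finally, take $\chi$ constant on $[0,u]$. By (7.3), $2\mathcal E(u')\le P_u(\chi)+\sqrt\tau\,(u-u')$ for all $u'$, with equality at $u'=u$. This is the last assertion. □

**Proof of Theorem 2:** Let $\chi_0$ minimize $P_0$, with associated $g_0$ and $\nu_0$.

*Part (a).* Taking $\psi=1$ in (7.4) gives $\mathcal E(u)^2\le\xi'(1)(1-u)$. Since $\mathcal E^2$ is concave and vanishes at $1$, the right derivative of $\mathcal E$ satisfies
$$-2\mathcal E'(u)\le\frac{\mathcal E(u)}{1-u}\le\Big(\frac{\xi'(1)}{1-u}\Big)^{1/2}.$$
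If $u=U(t)<1$, the left side is at least $\sqrt t$. This gives the lower bound.

For the upper bound take $0<u<U(t)$, a minimizer $\chi$ of $P_u$, and $\tau=\chi(u)^{-2}$. Since $U(\tau)=u$, we have $\tau\le t$. As $g'(u)=-\xi'(u)<0$, condition (i) forces $g(u)>0$. Let $q\le1$ be the first zero of $g$. By (ii), $\chi$ is constant on $[u,q)$. By (i) or (iii), $g'(q)=0$. This reads $\tau(q-u)=\xi'(q)$, so $u\le\ell(t)$. Hence $U(t)\le\ell(t)$, and $\ell(t)=0$ for $t\le t_0$.

Next, $D(\chi_0)=0$ gives $\mathcal E(0)=\int w\chi_0\ge\chi_0(0)(\xi(1)-\xi(0))$. Combined with $\mathcal E(0)^2\le\xi'(1)$ and $U(\chi_0(0)^{-2})=0$, this proves the last claim.

*Part (b).* Take $u=1-\xi'(1)/t$ and $\chi=t^{-1/2}$. Then $g'(s)=t(s-u)-\xi'(s)$ is nondecreasing and vanishes at $1$, so Lemma 4 applies. Also, the function in (3.1) is nondecreasing in $q$, so $u=\ell(t)$.

*A truncation step.* We claim that
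$$\text{if }g_0\text{ vanishes near }q\in(0,1),\text{ then }U(t)=\ell(t)\text{ at }t=w(q).\tag{7.10}$$
Indeed, $\chi_0(q)=t^{-1/2}$. Put $u=q-\xi'(q)/t=\ell(t)$ and $\chi=\min(\chi_0,t^{-1/2})$. Then $g'(q)=0=g_0'(q)$, so $g=g_0$ on $[q,1)$. On $[u,q]$ we have $g''=t-w\ge0$ and $g(q)=g'(q)=0$, so $g\ge0$. The measure $\nu$ consists of an atom at $q$ and the restriction of $\nu_0$ to $(q,1)$. Lemma 4 gives (7.10).

*Part (c).* By Lemma 4 we may take $\chi_0=w^{-1/2}$, with $g_0=0$. Then (7.10) covers $t_0<t<w(1)$, and (a) and (b) cover the other values of $t$. In every case the minimizer is $\max(w,t)^{-1/2}$, which gives the formula for $\Lambda$.

*Gaps.* Call a connected component $(q_1,q_2)$ of $\{g_0>0\}\cap(0,1)$ a gap. On a gap $\chi_0$ is affine, and $g_0(q_2)=g_0'(q_2)=0$. For $q_2<1$ this follows from (i). For $q_2=1$, finiteness of $\int1/\chi_0$ forces $\chi_0(1-)>0$. Then (iii) applies, and also $\xi'(1)<\infty$.

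The function $w^{-1/2}$ cannot be concave on a gap with $q_1>0$. On such a gap $g_0$ and $g_0'$ vanish at both ends, so $g_0''$ takes the signs $+,-,+$ in this order. But $g_0''$ has the sign of $w^{-1/2}-\chi_0$, and a concave function cannot have this pattern.

*Part (d).* Suppose that $(0,q_2)$ is a gap. On it, write $\chi_0(q)=(1-\alpha q)/\sqrt\tau$ with $\alpha\ge0$. Then $g_0'(q)=\tau q/(1-\alpha q)-\xi'(q)$, which has the sign of
$$\Big(\frac1{\xi'(q)}-\frac1{t_0q}\Big)+\Big(\frac1{t_0}-\frac1\tau\Big)\frac1q+\frac\alpha\tau .$$

If $\tau\ge t_0$, this expression is strictly decreasing by (3.2), and it vanishes at $q_2$. So $g_0$ increases on the gap, contradicting $g_0(q_2)=0$.

If $\tau<t_0$, then $g_0'(0)=0>g_0''(0)$, so $g_0(0)>0$. By (ii), $\alpha=0$. Then $g_0'(q_2)=\tau q_2-\xi'(q_2)<0$, again a contradiction.

Thus the zeros of $g_0$ accumulate at $0$. By (3.2), $w$ is not constant. Being an even power series with nonnegative coefficients, it makes $w^{-1/2}$ concave near $0$. So there are no gaps near $0$, and $g_0$ vanishes on an interval starting at $0$. Now apply (7.10), part (a) and the monotonicity of $U$.

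*Part (e).* Since $\xi'(1)=\infty$, no gap ends at $1$, so the zeros of $g_0$ accumulate there. Concavity excludes gaps near $1$, so $g_0$ vanishes on an interval ending at $1$. As $w$ is unbounded, (7.10) applies for all large $t$. □

**Proof of Corollary 1:**

*Condition (D).* For the MAD see van der Vaart (1998, Section 21.3). For the M-scale, integrate the defining equation by parts and expand it. The median is $O(\varepsilon_k)$ and has no first order effect, by symmetry.

For Q, consider the distribution function of $Y-Y'$. Its difference quotients converge uniformly to a continuous limit, because convolution is bilinear and $h$ is uniformly continuous. Then (D) follows from the differentiability of quantiles (van der Vaart 1998, Lemma 21.3).

With $\varphi$ the normal density, put
$$f_c(y)=\frac{1\{|y|>c\}-P(|Z|>c)}{2c\varphi(c)},$$
and let $\xi_c$ be the corresponding function (2.2). The MAD has influence function $f_c$. The Q scale has influence function $2Ef_c((y-Z)/\sqrt2)$, so that $\xi(q)=4\xi_c(q/2)$. The M-scale has influence function $\frac83(\frac12-e^{-3y^2/2})$.

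Write $x=q^2$, $r=1/(1-x)$, $z=\beta qr$ and $\sigma=\sinh(z)/z$. Then $qz=\beta(r-1)$ and $z^2=\beta^2r(r-1)$. By Plackett's identity, $\xi_c'(q)$ is the integral of the density of $(Z,Z_q)$ against $df_c\otimes df_c$. This gives
$$\xi_c'(q)=q\,r^{3/2}e^{-\beta(r-1)}\sigma,\qquad \xi_c''(q)=r^{5/2}e^{-\beta(r-1)}N,\tag{7.11}$$
where $N=(1+x)\cosh z+x\sigma-2\beta(r-1)\sigma$.

*The M-scale.* Here $\xi'(q)=q(1-s)^{-3/2}$ and $\xi''(q)=(1+2s)(1-s)^{-5/2}$, with $s=9q^2/16$. Condition (3.2) becomes $(1+2s)^2(1-s)>1$, that is, $4s^2<3$. This holds since $s<9/16$.

*The MAD.* By (7.11), condition (3.2) says that $V<J$ for all $r>1$, where
$$V=\sqrt r\,e^{-qz}\sigma,\qquad J=x+(1+x)z\coth z-2qz.$$
For $r\ge9/2$ we have $J\ge x\ge7/9$. Since $(1-q)z\le\beta/2$, we also have $V\le e^{\beta/2}/(2\beta\sqrt{r-1})<0.74$.

For $r\le9/2$ we have $z<2$. The function $(z\coth z-1)/z^2$ is decreasing and exceeds $1/4$ at $z=2$, so $z\coth z\ge1+z^2/4$. Using also $\sigma\le e^{z^2/6}$ and $\log r\le(r-1)/\sqrt r$, we obtain
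$$J\ge1+(r-1)j(r),\qquad V\le e^{(r-1)k(r)},$$
with
$$j(r)=\frac{(2-\beta r)^2}{2r}-\frac{\beta^2}4,\qquad k(r)=\frac1{2\sqrt r}-\beta+\frac{\beta^2r}6 .$$
The function $j$ decreases on $[1,3]$ and is always at least $-\beta^2/4$. The function $k$ is convex. Evaluation at the endpoints gives:

* on $(1,2]$, $j>0.24$ and $k<0.08$;
* on $[2,3]$, $j>0$ and $k<0$;
* on $[3,9/2]$, $j>-0.052$ and $k<-0.062$.

Now $e^{0.08s}<1+0.24s$ for $0<s\le1$, and $e^{-0.062s}<1-0.052s$ for $0<s\le7/2$. So $V<J$ in each case, and (3.2) holds.

Furthermore, $\sqrt{1-q}\,\xi'(q)$ extends smoothly to $q=1$, with value $\kappa=e^{\beta/2}/(2\sqrt2\beta)$. Hence $w^{-1/2}$ is $(1-q)^{3/4}$ times a smooth positive function, and is concave near $1$. Theorem 2(e) gives
$$1-U(t)\sim\min_{s>0}\Big\{s+\frac{\kappa}{t\sqrt s}\Big\}=3\Big(\frac{\kappa}{2t}\Big)^{2/3}=Kt^{-2/3}.$$

*The Q scale.* By Theorem 2(c), formula (4.1) follows once $(\xi_c'')^{-1/2}$ is shown to be concave on $0\le q\le1/2$. In this part primes on $l$, $\alpha$ and $N$ denote derivatives in $x\in[0,1/4]$, where $l=\log\xi_c''$. Concavity is equivalent to $l'+2xl''-xl'^2\ge0$.

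By (7.11), $l'=\alpha+N'/N$ with $\alpha=r(5/2-\beta r)\le3.2$. Therefore
$$l'+2xl''-xl'^2=(\alpha+2x\alpha'-x\alpha^2)+\frac{2x(N''-\alpha N')}N+\frac{N'}N\Big(1-\frac{3xN'}N\Big).\tag{7.12}$$
Since $1\le r\le4/3$, the first term on the right satisfies
$$r\{\tfrac52-\beta r-(r-1)(\tfrac54-\beta r+\beta^2r^2)\}\ge r\{2.36-1.16(r-1)\}\ge2.36+0.8x.$$

Write $N=N_1-N_2$, with $N_1=(1+x)\cosh z+x\sigma$ and $N_2=2\beta(r-1)\sigma$. Both are power series in $x$ with nonnegative coefficients, so their derivatives lie between their values at $0$ and at $1/4$. Evaluation gives
$$2\le N_1'\le2.03,\qquad 0.2\le N_2'\le0.37,\qquad N_1''\ge0,\qquad N_2''\le0.97.$$
Thus $1.63\le N'\le1.83$, $N''\ge-0.97$ and $N\ge1+1.63x$. In particular $3xN'/N<1$, so the last term of (7.12) is positive. Altogether (7.12) is at least
$$2.36+0.8x-\frac{13.7x}{1+1.63x},$$
which is positive on $[0,1/4]$.

*Behaviour at the threshold.* In all three cases $U=\ell$ near $t=1$, and $w(q)=1+Aq^2+O(q^4)$ with the stated $A$. The maximizer in (3.1) solves $w(q)=t$. This gives $\ell(t)\sim\frac23A^{-1/2}(t-1)^{3/2}$. □

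**Proof of Theorem 3:**

*Linearization.* By (7.7), $F^b-\Phi=O_P(\sqrt\gamma)$ uniformly. Its oscillation over intervals of length $L\sqrt\gamma$ is $O_P(L\gamma^{3/4})=o_P(\gamma^{2/3})$, uniformly in $b$. The replacements change $F^b$ by $o(\gamma^{2/3})$.

Hence the median $m_b$ and the unnormalized MAD $d_b$ satisfy $m_b=O_P(\sqrt\gamma)$ and $d_b-c=O_P(\sqrt\gamma)$, and
$$F^b(m_b+d_b)-F^b(m_b-d_b)=\tfrac12+o_P(\gamma^{2/3}).$$
Also $\Phi(m_b+d_b)-\Phi(m_b-d_b)=\frac12+2\varphi(c)(d_b-c)+O_P(\gamma)$. Subtracting and using the oscillation bound gives, uniformly in $b$,
$$\log S(F^b)=\sqrt\gamma\,H(b)+o_P(\gamma^{2/3}).$$

By (7.8), it follows that $1-u_{\hat b}=O_P(\sqrt\gamma)$. So, with probability tending to one, $\hat b$ lies in $T=\{b:\|b-v\|\le\gamma^{1/5}\}$. Put $x_b=\gamma^{-2/3}(1-u_b)$. Up to $o_P(1)$, $\hat b$ maximizes over $T$ the function
$$W(b)=-\tfrac12\gamma^{-2/3}\log(1+\theta\gamma^{2/3}x_b)+\gamma^{-1/6}\{H(b)-H(v)\}.$$
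Apply Lemma 3 with $\delta=\gamma^{1/5}$. Replacing $H$ by $G$ changes $E\sup_TW$ by $O(L\gamma^{1/15})=o(1)$. The same holds after adding any bounded nonrandom function to $W$.

*The Gaussian problem.* Let $e_p(s)=s^{-1/4}E\sup_{u_b=1-s}G(b)$. Parametrize this set by $\sigma$ as in Lemma 2. Since $\xi(1)-\xi(q)\sim2\kappa\sqrt{1-q}$, the increments of $s^{-1/4}G$ have variance
$$\frac{4\kappa}p\sqrt{1-\sigma^\top\sigma'}\,(1+o(1))\quad\text{as }s\to0,$$
uniformly in $\sigma$, $\sigma'$ and $p$. By the Sudakov–Fernique inequality, $e_p(s)/e_p(s')\to1$ as $s,s'\to0$, uniformly in $p$. Together with Lemma 2, this yields a constant $e_0>0$ such that $\mathcal E(1-s)\sim e_0s^{1/4}$, and such that $e_p(s)\to e_0$ whenever $p\to\infty$ and $s\to0$.

In (2.4), substitute $1-u=t^{-2/3}x$ and use concavity. This shows that $1-U(t)\sim(e_0/2)^{4/3}t^{-2/3}$. By Corollary 1, $(e_0/2)^{4/3}=K$.

Let $\tilde G(b)=\gamma^{-1/6}\{G(b)-G(v)\}$. Its increments have variance at most $C\gamma^{-1/3}\|b-b'\|/p$, and the set $\{x_b\le X\}$ has diameter at most $C\gamma^{1/3}\sqrt X$. As in Lemma 2, Dudley's inequality and Gaussian concentration give
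$$\sup_{x_b=x}\tilde G(b)\to e_0x^{1/4}$$
in mean, uniformly over bounded $x$.

On a shell $X<x_b\le2X$ of $T$, the supremum of $\tilde G$ has mean at most $CX^{1/4}$ and variance at most $C\sqrt X/p$. For large $n$, the nonrandom part of $W$ is at most $-\theta X/4$ there. For $X$ beyond a constant, the positive part of the supremum over the shell therefore has expectation $O(X^{-1/2}/p)$, even if a bounded function is added. Summing over dyadic $X$ shows that these shells are negligible. Hence
$$E\sup_TW\to\max_{x\ge0}\{-\theta x/2+e_0x^{1/4}\}.$$

The unique maximizer is $x^*=(e_0/(2\theta))^{4/3}=K\theta^{-4/3}$. The limit is unchanged if a small multiple of the indicator of $|x_b-x^*|\ge\eta$ is added to $W$. As in the proof of Theorem 1, it follows that $x_{\hat b}\to x^*$ in probability. The second identity in (7.8) supplies the factor $1+\theta$. □
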